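# How Much of an Application Must Be Audited to Incentivize Recourse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Audits can steer individuals away from misreporting their attributes and toward recourse, that is, toward actually improving them. In the model of Estornell *et al.* [2023], each audit verifies an entire feature vector. We ask how many individual attributes need to be verified. Without recourse, the answer grows linearly with the dimension. With recourse, it is controlled by the cost $W$ of qualifying from scratch and by the factor $\Gamma$ by which the classifier's marginal rates of substitution vary. For monotone classifiers and separable convex costs, we determine the worst-case number of checks exactly, for every $\Gamma$, $W$, value of approval $u$ and fine $C$. It equals $\Gamma W/(u+C)$ per agent whenever this is at most one. In particular, for a linear classifier with affordable recourse, checking one attribute deters as well as auditing the whole report. For binary attributes, this equivalence characterizes matroids. If one attribute can replace at most $k$ others, a full audit is worth at most $k^2$ checks. The factor $k^2$ is tight, and it is also the best approximation of the required budget obtainable from subexponentially many classifier evaluations.

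## 1 Introduction

A person rejected by an automated decision rule can improve their attributes or merely claim to have done so. Estornell *et al.* [2023] show that audits and fines can make the first option preferable. Their audit reveals all $d$ attributes of a report for one unit of budget. In practice, income, debts and credentials are verified separately, and each verification has its own cost.

This distinction changes the problem. Under whole-report audits, a small lie is as risky as a large one, so agents gain nothing by combining recourse with manipulation. Under attribute checks, an agent can perform the cheap part of recourse and lie about whichever attributes are least likely to be examined. It might seem that the principal must therefore check everything.

However, a lie is worth only the cost of the cheapest honest alternative, which may involve entirely different attributes. We ask how much of a report must be audited once this is taken into account.

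**Model:** We keep the game of Estornell *et al.* [2023], with a fixed classifier, a constant value of approval $u$ and a fine $C$. The only change to the game is that the budget counts verified attributes. We study the *audit rate* $K$, the budget per agent needed to eliminate manipulation in every population.

**Contributions:** Our main result, Theorem 1, gives the exact worst-case audit rate for real-valued attributes, together with an explicit policy that guarantees it. The rate has no dependence on $d$ beyond $W$ and $\Gamma$. The result covers monotone neural networks of any depth with positive first-layer weights, and a network with a single ReLU already approaches the worst case.

For binary attributes, we bound the audit rate from both sides for every monotone classifier and every monotone subadditive cost (Theorem 2). We then characterize when boundedly many checks can replace a full audit (Corollary 2), and we determine how well the rate can be estimated (Theorem 3). Finally, we show that $W$ governs the budget even in a population where almost nobody starts from scratch (Theorem 4).

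## 2 Related Work

**Recourse and Strategic Classification** Manipulation and recourse were formalized by Hardt *et al.* [2016] and Ustun *et al.* [2019], respectively. Audits of whole reports are studied in [Estornell *et al.*, 2021; 2023; Das *et al.*, 2026]. The closest model is that of Ebrahimi and Franceschetti [2026], who give each feature of a linear classifier an independent detection probability that does not depend on the report. Under linear costs, they derive a deterrence condition for each feature and study how to allocate audits and design the classifier. We allow nonlinear classifiers and report-dependent audits, and we determine how large the budget must be.

**Partial Verification** Glazer and Rubinstein [2004] and Carroll and Egorov [2019] study a receiver who can verify one dimension of a message. Carroll and Egorov characterize when this permits full learning for an exogenous payoff function, and they show that submodularity suffices. Our Lemma 1 is a condition of the same kind. The existence of one-check audits for linear and matroid classifiers should be regarded as an instance of their submodular case. Our contribution lies beyond that case: the exact price of departing from it, for any number of checks, when payoffs arise from a recourse problem. Without recourse, our problem is essentially randomized certificate complexity [Aaronson, 2008].

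**Replacement Costs** Our audit weights resemble marginal-contribution vectors [Shapley, 1971] and balanced prices [Dütting *et al.*, 2020]. Matroids play a similar extremal role in frugal procurement [Talwar, 2003; Karlin *et al.*, 2005]. Section 5 uses the level-by-level analysis of greedy algorithms [Korte and Hausmann, 1978], and Section 6 uses the hidden-set technique of Svitkina and Fleischer [2011].

## 3 Model

Consider a lender whose application form has hundreds of entries. An applicant who falls short can improve some entries and falsify others. The lender chooses which entries to verify after seeing the form, and a single discrepancy leads to rejection and a fine.

**Classifier** Features lie in a box $\mathcal X=\prod_{i=1}^d[0,L_i]$ or in $\mathcal X=\{0,1\}^d$. We identify binary vectors with subsets of $[d]=\{1,\dots,d\}$. The set $P$ of accepted vectors is closed, nonempty and excludes $0$. It is *monotone*: if $x\in P$ and $z\ge x$, then $z\in P$.

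**Agents' Actions** There are $n$ agents, with features drawn independently from a distribution $\mathcal D$. An agent at $x$ may move to any $z\ge x$ at cost $c(x,z)$.

- For real-valued attributes, $c(x,z)=\sum_i(\varphi_i(z_i)-\varphi_i(x_i))$. Each $\varphi_i$ is continuous, convex and strictly increasing, with $\varphi_i(0)=0$.
- For binary attributes, $c(x,z)=\gamma(z\setminus x)$. The function $\gamma$ is monotone, subadditive and zero only on $\emptyset$. This includes weighted $\ell_p$ distances.

Let $R(x)=\min\{c(x,z):z\ge x,\ z\in P\}$ be the cost of recourse, and call $W=R(0)$ the *entry cost*. In both settings $R$ is nonincreasing, and $R(x)\le c(x,z)+R(z)$ for $x\le z$.

After moving to $z$, the agent reports any $y\in\mathcal X$. If $y\in P$ and a random set $T$ of its attributes is checked, the agent's expected utility is
$$u-c(x,z)-(u+C)\Pr[y_i\ne z_i\text{ for some }i\in T],$$
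where $u,C>0$. Reports outside $P$ yield at most $0$. The best honest utility is therefore $u-\min(u,R(x))$. Ties are broken in favor of honesty, and then of recourse.

**Principal's Actions** The principal commits to a policy before the agents act.

**Definition 1. (Audit Rate)** *A policy with budget $B$ maps each profile of reports to random sets $T_1,\dots,T_n\subseteq[d]$ with $\sum_j\mathbb E|T_j|\le B$. The audit rate $K$ is the infimum of $B/n$ such that, for every $\mathcal D$, some policy with budget $B$ has a Bayes-Nash equilibrium without manipulation.*

Write $y^{-S}$ for $y$ with the coordinates in $S$ set to zero. For a vector $\nu$, write $\nu(S)=\sum_{i\in S}\nu_i$.

## 4 Optimal Auditing

We first reduce the game to a problem about a single report. Call a random set $T$ *adequate* for $y\in P$ if
$$(u+C)\Pr[T\cap S\neq\emptyset]\ \ge\ \min\big(u,R(y^{-S})\big)\qquad\text{for all }S\subseteq[d].\tag{1}$$
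Let $K(y)$ be the least value of $\mathbb E|T|$ over adequate $T$.

**Lemma 1.** *In both settings, $K=\sup_{y\in P}K(y)$. With budget $nK$, a single policy makes honesty optimal for every agent, regardless of $\mathcal D$ and of the other agents' actions.*

*Proof.* Check an optimal adequate set for each accepted report. Suppose an agent moves from $x$ to $z$ and reports $y\in P$, which differs from $z$ exactly on $S$. Since $z\ge y^{-S}$, its utility is at most
$$u-c(x,z)-\min(u,R(z))\le u-\min(u,R(x)).$$

Conversely, let $\mathcal D$ put mass $1-\varepsilon$ on $y\in P$ and spread the rest over all vectors $y^{-S}$. In an equilibrium without manipulation, type $y$ reports $y$. Fix an agent, and let $T$ be the set checked when it reports $y$, including the randomness in the others' reports. No type $y^{-S}$ gains by reporting $y$, so $T$ is adequate. Hence $B\ge n(1-\varepsilon)K(y)$. □

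Restricting $T$ to $\emptyset$ or $[d]$ in this proof shows that whole-report auditing needs $\min(u,W)/(u+C)$ audits per agent. Also, summing (1) over singletons gives
$$(u+C)K\ \ge\ \sum_i\min\big(u,R(y^{-\{i\}})\big)\qquad\text{for every }y\in P.\tag{2}$$

For the rest of this section, attributes are real-valued.

**Definition 2. (Curvature)** *Positive numbers $r_{ij}$ are exchange rates for $P$ if, for all $x\in P$ and $s\ge0$, the vector $x-se_i+r_{ij}se_j$ lies in $P$ whenever it lies in $\mathcal X$. The classifier has curvature at most $\Gamma\ge1$ if it has exchange rates with $r_{ij}r_{ji}\le\Gamma$ for all $i\ne j$.*

Curvature does not depend on the units of measurement. For $P=\{f\ge\theta\}$, three examples are useful.

- If $f$ is linear with positive weights, then $\Gamma=1$.
- If $f$ has continuous positive partial derivatives, take $r_{ij}=\max_x\partial_if(x)/\partial_jf(x)$. Then $\Gamma$ is the largest factor by which a marginal rate of substitution varies.
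- If $f(x)=F(Mx)$, with $M$ a positive matrix and $F$ nondecreasing, take $r_{ij}=\max_l M_{li}/M_{lj}$. Then $\ln\Gamma$ is the projective diameter of $M$ [Birkhoff, 1957], whatever the later layers $F$ may be.

For $m\ge0$, define
$$G_m(q)=(1-q)^{\lfloor m\rfloor}\big(1-(m-\lfloor m\rfloor)q\big),\qquad q_a=\frac{a}{a+\Gamma(W-a)}.$$
Thus $G_m(q)$ interpolates $(1-q)^m$ linearly between integer values of $m$, with $0^0=1$. Let
$$K^*=\min\Big\{m\ge0:\ G_m(q_a)\le1-\frac a{u+C}\ \text{ for all }0<a\le\min(u,W)\Big\}.$$

**Theorem 1.** *Fix $\Gamma\ge1$ and $W,u,C>0$. Over all dimensions, all classifiers of curvature at most $\Gamma$, and all costs with entry cost $W$, the supremum of the audit rate is exactly $K^*$. Moreover,*
$$\frac{\Gamma W}{u+C}\ \le\ K^*\ \le\ \frac{\Gamma W}{u}\ln\Big(1+\frac uC\Big).\tag{3}$$
*The left bound is an equality when $\Gamma W\le u+C$. The ratio of $K^*$ to the right bound tends to $1$ as $W\to\infty$ with the other parameters fixed.*

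The policy samples attributes according to the weights in the next lemma. They are obtained by letting each attribute of the report, in turn, displace the most expensive part of a cheapest accepted vector that it can.

**Lemma 2.** *If the curvature is at most $\Gamma$, then every $y\in P$ has weights $\nu\ge0$ such that*
$$R(y^{-S})\le\min\big\{\Gamma\nu(S),\ W-\nu([d]\setminus S)\big\}\qquad\text{for all }S\subseteq[d].$$

*Proof.* Let $y^*\in P$ satisfy $c(0,y^*)=W$. Let $J=\{j:y^*_j>y_j\}$, and number the other attributes $I=\{1,\dots,l\}$. For $i\in I$ and nonnegative vectors $s,v$ indexed by $J$, put
$$b_i=y_i-y_i^*,\qquad \|s\|_i=\sum_{j\in J}r_{ji}s_j,\qquad \Phi(v)=\sum_{j\in J}\varphi_j(v_j).$$

*The weights.* Start from $v^0=y^*_J$. For $i=1,\dots,l$, let $s^i$ attain
$$\sigma_i=\max\big\{\Phi(v^{i-1})-\Phi(v^{i-1}-s):\ 0\le s\le v^{i-1}-y_J,\ \|s\|_i\le b_i\big\},\tag{4}$$
and set $v^i=v^{i-1}-s^i$. Define $\nu_i=\varphi_i(y_i^*)+\sigma_i$ for $i\in I$, and $\nu_j=\varphi_j(y_j)$ for $j\in J$.

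For $A\subseteq I$, let $p(A)$ equal $y$ on $A$, equal $y^*$ on $I\setminus A$, and equal $y^*_J-\sum_{i\in A}s^i$ on $J$. Then $p(A)\in P$. To see this, start at $y^*$ and, for each $i\in A$ and $j\in J$, exchange $s^i_j$ units of $j$ for $r_{ji}s^i_j$ units of $i$. Coordinate $i$ rises by at most $b_i$, so all exchanges stay in $\mathcal X$. The result is accepted and is at most $p(A)$.

*The second bound.* Take $A=I\setminus S$, and subtract the vectors $s^i$, $i\in A$, from $y_J^*$ in increasing order of $i$. Each $s^i$ is subtracted from a vector that is at least $v^{i-1}$. By convexity of the $\varphi_j$, it lowers $\Phi$ by at least $\sigma_i$. Since $p(A)\ge y^{-S}$,
$$R(y^{-S})\le\sum_{i\in I\cap S}\varphi_i(y^*_i)+\Phi(y^*_J)-\sum_{i\in I\setminus S}\sigma_i-\sum_{j\in J\setminus S}\varphi_j(y_j)=W-\nu([d]\setminus S).$$

*The first bound.* We construct accepted vectors $t^l=y,t^{l-1},\dots,t^0$. The vector $t^i$ will equal $y^*$ on $S\cap\{i+1,\dots,l\}$, equal $y$ on the rest of $I$, and satisfy $y_J\le t^i_J\le v^i$.

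If $i\notin S$, let $t^{i-1}=t^i$. If $i\in S$, let $g=v^{i-1}-t^i_J\ge0$, and choose $0\le\delta\le g$ with $\|\delta\|_i=\min(\Gamma b_i,\|g\|_i)$. Obtain $t^{i-1}$ by lowering coordinate $i$ to $y^*_i$ and adding $\delta$ on $J$. This vector is accepted in both possible cases.

- If $\|\delta\|_i=\Gamma b_i$, then for each $j\in J$ exchange $r_{ji}\delta_j/\Gamma$ units of $i$ for $r_{ij}r_{ji}\delta_j/\Gamma\le\delta_j$ units of $j$. This removes exactly $b_i$ units of $i$ and produces an accepted vector that is at most $t^{i-1}$.
- Otherwise $\delta=g$, and so $t^{i-1}\ge p(\{1,\dots,i-1\})$.

The vector $\delta/\Gamma$ is feasible in (4). Using convexity twice,
$$\Phi(t_J^i+\delta)-\Phi(t_J^i)\le\Phi(v^{i-1})-\Phi(v^{i-1}-\delta)\le\Gamma\big[\Phi(v^{i-1})-\Phi(v^{i-1}-\delta/\Gamma)\big]\le\Gamma\sigma_i.$$
Finally, $t^0\ge y^{-S}$, so
$$R(y^{-S})\le\sum_{i\in I\cap S}\big(\varphi_i(y_i^*)+\Gamma\sigma_i\big)+\sum_{j\in J\cap S}\varphi_j(y_j)\le\Gamma\nu(S).\qquad\square$$

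*Proof of Theorem 1.* *The estimates.* We have $G_m(q)\le e^{-mq}$ and $q_a\ge a/(\Gamma W)$. By convexity,
$$\Big(\frac C{u+C}\Big)^{a/u}\le1-\frac a{u+C}\qquad\text{for }0\le a\le u.\tag{5}$$
So the right side of (3) is feasible in the definition of $K^*$, and the minimum exists by continuity.

Next, $G_m(q)\ge1-mq$, with equality when $m\le1$. Every feasible $m$ therefore satisfies $m\ge(a+\Gamma(W-a))/(u+C)$ for all admissible $a$, and these inequalities suffice when $m\le1$. Their supremum, as $a\to0$, gives the left side of (3) and its equality case. The asymptotic claim follows by taking $a=u$, since $G_m(q)\ge(1-q)^m$ and $q_u\sim u/(\Gamma W)$.

*The policy.* Given $y\in P$, take $\nu$ from Lemma 2. The case $S=[d]$ shows that $\nu([d])>0$. Draw $\lfloor K^*\rfloor$ attributes independently from $\pi=\nu/\nu([d])$, and draw one more with probability $K^*-\lfloor K^*\rfloor$. Check the attributes drawn.

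Suppose $a=\min(u,R(y^{-S}))$ is positive. Then $a\le\min(u,W)$, $\nu(S)\ge a/\Gamma$ and $\nu([d]\setminus S)\le W-a$. Hence $\pi(S)\ge q_a$. The draws miss $S$ with probability
$$G_{K^*}(\pi(S))\le G_{K^*}(q_a)\le1-\frac a{u+C}.$$
The audit is adequate, so $K\le K^*$.

*Optimality.* Let $0\le m<K^*$, and choose $0<a\le\min(u,W)$ with $G_m(q_a)>1-a/(u+C)$. Put $\lambda=a+\Gamma(W-a)$ and $q=q_a=a/\lambda$. Take an attribute $x_0\in[0,W]$ with unit cost $1$, and attributes $x_1,\dots,x_N\in[0,1/N]$ with unit cost $\lambda$. With $\xi=x_1+\dots+x_N$, accept when
$$f(x)=x_0+\frac\lambda\Gamma\,\xi+\Big(\lambda-\frac\lambda\Gamma\Big)\max(0,\xi-1+q)\ \ge\ W.$$
For $i,j\ge1$, the rates $r_{ij}=1$, $r_{i0}=\lambda$ and $r_{0i}=\Gamma/\lambda$ show that the curvature is at most $\Gamma$. A unit of score costs at least $1$, and costs exactly $1$ through $x_0$. Thus $R(x)=\max(0,W-f(x))$, and the entry cost is $W$.

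When $x_0=0$, the score is $W$ at $\xi=1$ and $W-a$ at $\xi=1-q$. So $y=(0,1/N,\dots,1/N)$ is accepted, and $R(y^{-S})\ge a$ for every $S\subseteq[N]$ of size $s=\lceil qN\rceil$. An adequate $T$ must therefore miss a uniformly random such $S$ with probability at most $1-a/(u+C)$.

If $|T\cap[N]|=t$, the probability of missing is $g_N(t)=\binom{N-t}s/\binom Ns$. This sequence is nonincreasing and convex, since its successive decrements are $\binom{N-t-1}{s-1}/\binom Ns$. Extend it by linear interpolation. If $\mathbb E|T|\le m\le N$, Jensen's inequality shows that $T$ misses with probability at least $g_N(m)$. As $N\to\infty$, this tends to $G_m(q)>1-a/(u+C)$. Hence $K>m$ for large $N$. □

The policy also has a guarantee on individual instances.

**Corollary 1.** *Suppose a cheapest accepted vector spends at most $u$ on each attribute. Then $W/(u+C)\le K\le K^*$, and these bounds are within a factor $2\Gamma\ln2$ when $C\ge u$. For every linear classifier with positive weights and $W\le u$,*
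$$K=\frac W{u+C},$$
*which equals the required rate of whole-report audits.*

*Proof.* We have $R((y^*)^{-\{i\}})\ge W-c(0,(y^*)^{-\{i\}})=\varphi_i(y_i^*)$. Now apply (2), Theorem 1, and the inequality $(1+C/u)\ln(1+u/C)\le2\ln2$ for $C\ge u$. □

**Remark:** *The saving is due to recourse. If recourse is unavailable, then $R=\infty$ outside $P$. Applying (2) at a point of the decision hyperplane with all coordinates positive gives $K\ge du/(u+C)$, so partial audits save nothing.*

**Illustration:** *Let $x_1+x_2+x_3\ge2$ be the rule on $[0,1]^3$, with unit costs $(1,2,100)$ and $u\ge W=3$. For the report $(1,0,1)$, Lemma 2 gives $\nu=(1,0,2)$. By (1), every optimal audit checks the third attribute exactly twice as often as the first. The ratio reflects neither their equal contributions to the score nor their costs. It reflects the cost of the second attribute, which the applicant never claimed.*

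## 5 Auditing Binary Attributes

Binary attributes cannot be exchanged in small amounts, so curvature needs a discrete counterpart. Call $A$ a *completion* of $z$ if $z\cup A\in P$. Minimality below refers to inclusion.

**Definition 3. (Replacement Number)** *The replacement number $k$ is the largest size of a minimal completion of a rejected profile that also has a completion of size one.*

**Lemma 3.** *If $A$ is a minimal completion of $z$ and $A'$ is any completion of $z$, then $|A|\le k|A'|$.*

*Proof.* Write $A'=\{t_1,\dots,t_l\}$ and $z_j=z\cup\{t_1,\dots,t_j\}$. Let $A_0=A$, and let $A_j\subseteq A_{j-1}$ be a minimal completion of $z_j$, so that $A_l=\emptyset$. If $A_j\ne A_{j-1}$, then $z_{j-1}\cup A_j$ is rejected. It is completed by $\{t_j\}$, and minimally completed by $A_{j-1}\setminus A_j$. Thus each step removes at most $k$ attributes. □

Let $w_i=\min(u,\gamma(\{i\}))$ and $V=\min_{y\in P}w(y)$. For additive costs with $W\le u$, we have $V=W$.

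**Theorem 2.** *For every monotone binary classifier and every monotone subadditive cost,*
$$\frac V{u+C}\le K\le\frac{k^2V}{u}\ln\Big(1+\frac uC\Big).$$
*If $k^2V\le u+C$, then $K\le k^2V/(u+C)$. Audits meeting these upper bounds can be computed with $O(d^2)$ classifier evaluations per report.*

*Proof.* Order the attributes so that $0=w_0\le w_1\le\dots\le w_d$. Put $\delta_j=w_{j+1}-w_j$ for $0\le j<d$. Then $w(A)=\sum_j\delta_j|A\setminus[j]|$ for every $A$.

Define the *greedy completion* $A$ of $z$ as follows. Start with $[d]\setminus z$, and consider its attributes in decreasing order of index, deleting each one if the remainder still completes $z$. By construction,
$$z\cup[i-1]\cup(A\setminus\{i\})\notin P\qquad\text{for every }i\in A.\tag{6}$$
In particular, $A\setminus[j]$ is a minimal completion of $z\cup[j]$ for every $j$.

For the lower bound, let $A$ be the greedy completion of $\emptyset$. By (6), every completion of $A\setminus\{i\}$ contains an attribute of index at least $i$, and so costs at least $w_i$. By (2),
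$$(u+C)K\ge w(A)\ge V.\tag{7}$$

For the upper bounds, fix $y\in P$. For each $j$, find a minimal completion $E_j\subseteq y$ of $[j]$, using at most $d$ evaluations. Set
$$\mu_i=k\sum_{j:\,i\in E_j}\delta_j.$$
If $y^*$ attains $V$, Lemma 3 gives $|E_j|\le k|y^*\setminus[j]|$. Hence $\mu([d])\le k^2V$.

Now let $A$ be the greedy completion of $z=y\setminus S$. The set $E_j\cap S$ completes $z\cup[j]$, so Lemma 3 gives $|A\setminus[j]|\le k|E_j\cap S|$. By subadditivity,
$$\min(u,R(z))\le w(A)\le\mu(S).$$

If $k^2V\le u+C$, check at most one attribute, choosing $i$ with probability $\mu_i/(u+C)$. This is adequate. In general, check each $i$ independently with probability $1-(C/(u+C))^{\mu_i/u}$, which is at most $(\mu_i/u)\ln(1+u/C)$. This is adequate by (5). □

To compare the two audit technologies, let $\kappa(P)$ be the supremum of $K(u+C)/W$ over additive costs with $k^2W\le u$. It is the number of attribute checks needed to replace one full audit when recourse is cheap.

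**Corollary 2.** *Every monotone binary classifier satisfies $k\le\kappa(P)\le k^2$. Thus $\kappa(P)=1$ if $P$ is the family of spanning sets of a matroid, and $\kappa(P)\ge2$ otherwise.*

*Proof.* The upper bound is Theorem 2. For the lower bound, take $z$ and a minimal completion $A$ of size $k$ as in Definition 3. Give attributes in $z$ cost $\varepsilon\eta$ and all others cost $\eta$, with $\eta$ small. Then $W\le(1+d\varepsilon)\eta$, while (2) at $z\cup A$ gives $(u+C)K\ge k\eta$. Let $\varepsilon\to0$.

By Lemma 3, $k=1$ exactly when all minimal completions of each profile have the same size. Equivalently, within each subset of $[d]$, the maximal members of $\{[d]\setminus y:y\in P\}$ have the same size. This is the matroid axiom for that family, and $P$ is then the family of spanning sets of the dual matroid. □

## 6 Estimating the Audit Budget

A principal must set its budget before seeing any reports. The next result shows that the factor $k^2$ cannot be improved, either in Corollary 2 or by a better black-box estimate.

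**Theorem 3.** *Fix an integer $k\ge2$ and $0<\varepsilon<1$. Consider binary instances with known additive costs, replacement number at most $k$, and $k^2W\le u$.*

1. *With $d$ classifier evaluations, one can compute $\hat K$ with $K\le\hat K\le k^2K$.*
2. *Some instances have $K>(k^2-\varepsilon)W/(u+C)$.*
3. *Achieving $K\le\hat K\le(k^2-\varepsilon)K$ with probability at least $2/3$ on every instance requires $2^{\Omega(d)}$ evaluations, for infinitely many $d$.*

*Proof.* For the first claim, output $k^2w(A)/(u+C)$, with $A$ as in (7).

For the others, let $m$ be large. Put $s=\lfloor\varepsilon m/(2k^2)\rfloor$ and $N=1+s+k(m-k-s)$. Then $m\le N\le km$ and $kN>(k^2-\varepsilon)m$. Take $m$ attributes of cost $\eta=u/(k^2m)$, together with a set $Z$ of $\lceil2ek(k+1)m^2/s\rceil$ attributes of cost $k\eta$. Thus $d=\Theta(m)$.

Define
$$H(j)=\begin{cases}j&0\le j\le s,\\ s+\lfloor(j-s)/k\rfloor&s<j<N,\\ m&j=N.\end{cases}$$
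Note that $H(N-1)=m-k$ and $H(j)\le j$. For $Y\subseteq Z$ of size $N$, let
$$P_0=\{x:|x|\ge m\},\qquad P_Y=\{x:|x\setminus Y|+H(|x\cap Y|)\ge m\}\subseteq P_0.$$
Both have entry cost $m\eta$. The classifier $P_0$ has replacement number $1$, so its audit rate is $m\eta/(u+C)$.

To bound the replacement number of $P_Y$, consider a rejected $z$ with a completion of size one.

- If its score deficit is $1$, a minimal completion is either one attribute outside $Y$ or at most $k$ attributes of $Y$, since any $k$ new attributes of $Y$ raise $H$.
- If its deficit exceeds $1$, then $z$ lacks exactly one attribute of $Y$, and the deficit is at most $k$. A minimal completion is either that attribute or at most $k$ attributes outside $Y$.

So the replacement number is at most $k$. For each $i\in Y$, completing $Y\setminus\{i\}$ requires either $i$ or $k$ attributes outside $Y$, and therefore costs at least $k\eta$. By (2), the audit rate of $P_Y$ is at least $kN\eta/(u+C)$. This proves the second claim.

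Now choose $Y$ uniformly at random. A query $x\in P_0\setminus P_Y$ must satisfy $|x|\le(k+1)m$ and $|x\cap Y|>s$. For any fixed $x$, this has probability at most
$$\binom{(k+1)m}s\Big(\frac N{|Z|}\Big)^s\le\Big(\frac{ek(k+1)m^2}{s|Z|}\Big)^s\le2^{-s}.$$
An algorithm making $Q$ queries therefore runs identically on $P_0$ and $P_Y$, except with probability at most $Q2^{-s}$. No output is valid for both, so $Q2^{-s}\ge1/3$. □

## 7 Auditing with a Limited Budget

The audit rate concerns full deterrence in the worst population. One might hope that a typical population, whose members are already close to acceptance, is much cheaper to audit. In the next example, the average recourse cost is only $O(W/\sqrt d)$. Nevertheless, each act of honest recourse requires $W/(u+C)$ checks.

**Theorem 4.** *Let $d=2m-1$ and $P=\{x:|x|\ge m\}$. Let costs be additive, with each attribute costing $\eta$, and let $\mathcal D$ be uniform on $\{0,1\}^d$. In every pure equilibrium of every policy with budget $B$, the expected number of agents who qualify through recourse and report truthfully is at most $B(u+C)/W$.*

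*Proof.* Fix an agent. Let $U(x)$ be its equilibrium utility at type $x$, and let $\mathcal G$ be the set of its initially rejected types that qualify and report truthfully. Take $x\in\mathcal G$ and $i\notin x$, and put $x'=x\cup\{i\}$. Honest recourse is cheaper by $\eta$ from $x'$, so $U(x')\ge U(x)+\eta>0$.

Suppose type $x'$ moves to $z$ and reports $y$, which must be accepted. Let $T(x')$ be the set then checked. Type $x$ can move to $z\setminus\{i\}$ at the same cost and also report $y$. Therefore
$$U(x)\ge U(x')-(u+C)\Pr[i\in T(x')],$$
which gives $\Pr[i\in T(x')]\ge\eta/(u+C)$.

The map $(x,i)\mapsto(x',i)$ is injective, and each $x\in\mathcal G$ lacks at least $m$ attributes. The expected number of checks on this agent is thus at least $2^{-d}|\mathcal G|\,m\eta/(u+C)$. Since $W=m\eta$, summing over agents completes the proof. □

When $W\le u$, Theorem 2 induces recourse from all initially rejected agents with $B=nW/(u+C)$. There are $n/2$ of them in expectation, so at that budget the bound is tight to within a factor of two.

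## 8 Conclusion

Recourse reduces how much of a report must be verified, because the value of a false claim is limited by the cost of honestly replacing it. For real-valued attributes, we determined the exact worst-case number of checks in terms of curvature and entry cost. For binary attributes, we showed that the replacement number decides whether boundedly many checks can stand in for a full audit.

These results assume a monotone classifier and a common value of approval. Unlike uniform whole-report auditing, the policies also use knowledge of the recourse costs. Determining the audit rate when those costs are private remains open.

## References

[Aaronson, 2008] S. Aaronson. Quantum certificate complexity. *Journal of Computer and System Sciences*, 74(3), 2008.

[Birkhoff, 1957] G. Birkhoff. Extensions of Jentzsch's theorem. *Transactions of the AMS*, 85, 1957.

[Carroll and Egorov, 2019] G. Carroll and G. Egorov. Strategic communication with minimal verification. *Econometrica*, 87(6):1867–1892, 2019.

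[Das *et al.*, 2026] S. Das, F.-Y. Yu, and Y. Zhang. Optimally auditing adversarial agents. arXiv:2604.25085, 2026.

[Dütting *et al.*, 2020] P. Dütting, M. Feldman, T. Kesselheim, and B. Lucier. Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs. *SIAM Journal on Computing*, 49(3), 2020.

[Ebrahimi and Franceschetti, 2026] R. Ebrahimi and M. Franceschetti. Strategic classification has a missing lever: Audit risk. arXiv:2609.22534, 2026.

[Estornell *et al.*, 2021] A. Estornell, S. Das, and Y. Vorobeychik. Incentivizing truthfulness through audits in strategic classification. In *AAAI*, 2021.

[Estornell *et al.*, 2023] A. Estornell, Y. Chen, S. Das, Y. Liu, and Y. Vorobeychik. Incentivizing recourse through auditing in strategic classification. In *IJCAI*, 2023.

[Glazer and Rubinstein, 2004] J. Glazer and A. Rubinstein. On optimal rules of persuasion. *Econometrica*, 72(6), 2004.

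[Hardt *et al.*, 2016] M. Hardt, N. Megiddo, C. Papadimitriou, and M. Wootters. Strategic classification. In *ITCS*, 2016.

[Karlin *et al.*, 2005] A. Karlin, D. Kempe, and T. Tamir. Beyond VCG: Frugality of truthful mechanisms. In *FOCS*, 2005.

[Korte and Hausmann, 1978] B. Korte and D. Hausmann. An analysis of the greedy heuristic for independence systems. *Annals of Discrete Mathematics*, 2, 1978.

[Shapley, 1971] L. Shapley. Cores of convex games. *International Journal of Game Theory*, 1, 1971.

[Svitkina and Fleischer, 2011] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40(6), 2011.

[Talwar, 2003] K. Talwar. The price of truth: Frugality in truthful mechanisms. In *STACS*, 2003.

[Ustun *et al.*, 2019] B. Ustun, A. Spangher, and Y. Liu. Actionable recourse in linear classification. In *Conference on Fairness, Accountability, and Transparency*, 2019.
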